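\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Distribution-constrained Quickest Detection:\\
CUSUM Rules with Two Moving Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
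\maketitle

\begin{abstract}
We study Lorden's minimax detection problem when the law of the false alarm
time is prescribed. For independent observations with finite, atomless
log-likelihood ratios, we determine which laws are compatible with which finite
bounds on the worst-case delay, one bound for each change point. Every
compatible pair is realized by a CUSUM rule with a moving floor and a moving
threshold, restarted only at times that the law does not charge. A rule of this
form is exactly minimax under every closed constraint on the false alarm law
that allows a finite delay.

The two boundaries come from a forward and a backward variational inequality,
each posed on a domain bounded by the free boundary of the other. For a change
in the drift of Brownian motion, the same minimax property holds if restarts
and an independent alarm clock are allowed. For an absolutely continuous law,
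both can be removed at an arbitrarily small cost, and at no cost if the hazard
rate increases with slope bounded away from zero.
\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion in a filtration $(\cF_t)$ satisfying the
usual conditions. Fix $\theta\ne0$ and put $Z_t:=\theta B_t-\theta^2t/2$. If
$B$ acquires the drift $\theta$ at time $s$, the likelihood ratio at time
$t\ge s$ is $e^{Z_t-Z_s}$. The conditional expected delay of an alarm raised at
a stopping time $\tau$, and its worst cases, are therefore
\begin{equation}\label{eq:delay}
\begin{gathered}
 D_s(\tau):=\E\Big[\int_s^\infty e^{Z_t-Z_s}\1_{\{\tau>t\}}\,dt\,\Big|\,\cF_s\Big],\\
 \cJ_s(\tau):=\esssup D_s(\tau),\qquad \cJ(\tau):=\sup_{s\ge0}\cJ_s(\tau).
\end{gathered}
\end{equation}
The last quantity is Lorden's criterion \cite{Lorden}. No change occurs under
$\Pbb$, so the law of $\tau$ is the law of the time of a false alarm. Given a
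law $\mu$, our problem is
\begin{equation}\label{eq:problem}
 \cJ^*(\mu):=\inf_{\tau\sim\mu}\cJ(\tau),
\end{equation}
together with its analogue for independent observations in discrete time. The
filtered space may vary with $\tau$, so randomized alarms are included.

Optimal stopping under the constraint $\tau\sim\mu$ was developed by Bayraktar
and Miller \cite{BM} and Beiglb\"ock et al.\ \cite{BEES}; see \cite{DH} for
multiple stopping. Its optimizers often solve an \textit{inverse first-passage
problem} \cite{Anulova,CCCS,EJ,KK}. In particular, the expected running maximum
of $B$ is largest when one stops as soon as the drawdown reaches a suitable
curve \cite{BEES}. Deng and Zhang \cite{DZ} identify this curve through a
variational inequality, and prove optimality by passing to the limit from a
time grid.

Our starting point is that a drawdown is the statistic of Page's CUSUM rule
\cite{Page}. Apart from a drift, the stopping time of \cite{DZ} is a CUSUM rule
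whose threshold has been calibrated to a false alarm law. Such calibration is
also used in quality control \cite{MCWD}. This raises the question of whether
it gives the fastest detector with that law. In general it does not: the floor
at which the statistic is reflected has to move as well.

If only the mean $\E[\tau]$ is constrained, the CUSUM rule with constant
boundaries is minimax. This is due to Moustakides \cite{Mou} for i.i.d.\
observations, with a second proof by Ritov \cite{Ritov}, and to Beibel
\cite{Beibel} and Shiryaev \cite{Shiryaev} for Brownian motion. A large mean,
however, does not prevent early false alarms \cite{Mei,Ramdas}. For this reason
one often bounds the probability of a false alarm before a horizon, or in every
window of a given length. To our knowledge, the minimax results in the
literature for expected delays under such constraints are asymptotic
\cite{Lai,PT} or concern particular examples \cite{survey}. Exact results for
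other criteria can be found in \cite{HTXY}, where delays are averaged against
given weights, and in \cite{Tajer}, which treats Pollak's criterion with a mean
constraint. A counterpart of our theorem in sequential testing is Weiss's
domination of arbitrary tests by generalized sequential probability ratio tests
\cite{Weiss}.

We make two contributions. First, for independent observations with finite,
atomless log-likelihood ratios, we show that every rule with finite delays can
be replaced by a CUSUM rule with two moving boundaries and possibly some
restarts. The new rule has \emph{the same false alarm law} and \emph{no larger
worst-case delay at any change point}. Thus the optimality of the CUSUM form
does not depend on which feature of the false alarm law is controlled. We also
characterize the attainable pairs of laws and delay bounds, and construct the
boundaries by a monotone scheme. For a bound on the false alarm probability
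before a horizon, a single backward recursion gives the minimax rule.

Second, we solve the Brownian problem \eqref{eq:problem} for every $\mu$ with
$\cJ^*(\mu)<\infty$, by identifying all limits of CUSUM rules on finer and
finer grids. A limit may involve restarts and an independent alarm clock, and
we give conditions under which neither is needed. We do not claim that the
boundaries are unique or smooth.

Several tools are borrowed. The weights in \eqref{eq:weights} extend those of
\cite{Mou,Ritov} to a moving floor. The forward recursion and its comparison
property are of the kind used in \cite{CCCS,EJ,KK,DZ}. The truncated monotone
scheme resembles Fortet's method for the Schr\"odinger system \cite{Fortet}.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:main} states the results. The discrete-time results are proved
in Section~\ref{sec:discrete} and the general Brownian theorem in
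Section~\ref{sec:brownian}. Section~\ref{sec:plain} removes the restarts and
the clock.

\section{Main results}\label{sec:main}

\subsection{Rules, delays and boundaries}

We begin in discrete time. The log-likelihood ratio $\xi_n$ of the $n$th
observation is assumed to be real-valued, $\cF_n$-measurable and independent of
$\cF_{n-1}$, with an atomless law and $\E[e^{\xi_n}]=1$. These laws are fixed,
but need not be equal. Put $Z_n:=\xi_1+\dots+\xi_n$. A \emph{rule} is a stopping
time with values in $\{1,2,\dots,\infty\}$, on any such filtered space. Let
\[
 D_n(\tau):=\sum_{i\ge n}\E\big[e^{Z_i-Z_n}\1_{\{\tau>i\}}\,\big|\,\cF_n\big],
 \qquad n\ge0,
\]
and define $\cJ_n$, $\cJ$ and $\cJ^*$ as in
\eqref{eq:delay}--\eqref{eq:problem}. We write $\E[X;A]$ for $\E[X\1_A]$ and
set $\inf\varnothing:=\infty$.

\begin{definition}\label{def:cusum}
A \emph{floor} is a sequence $(a_n)_{n\ge0}$ in $[-\infty,\infty)$ with
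$a_0=0$. It is \emph{finitely supported} if $a_n=-\infty$ for all large $n$. A
\emph{threshold} is a sequence $(b_n)_{n\ge1}$ in $[-\infty,\infty]$. The
associated \emph{CUSUM rule} is
\[
 \sigma_{a,b}:=\inf\{n\ge1:W_n\ge b_n\},\qquad
 Y_0:=0,\quad W_n:=Y_{n-1}+\xi_n,\quad Y_n:=W_n\vee a_n .
\]
In a CUSUM rule \emph{with restarts}, we set $Y_n:=a_n$ instead at the times
$n$ of a deterministic set $R$, on which $a$ must be finite.
\end{definition}

Without restarts, $\sigma_{a,b}$ is the first $n$ at which
$a_m+Z_n-Z_m\ge b_n$ for some $m<n$. Page's rule has $a\equiv0$ and constant
$b$.

\subsection{The two variational inequalities}

Fix a law $\mu$ on $\{1,2,\dots,\infty\}$ and a sequence $J=(J_n)_{n\ge0}$ of
delay bounds in $[0,\infty)$. Put $p_n:=\mu((n,\infty])$ and
$N:=\inf\{n:p_n=0\}$.

The forward inequality determines a threshold from a floor. Starting from
$F_0(x):=\1_{\{x\ge0\}}$, it reads, for $n\ge1$ and $x\in\R$,
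\begin{equation}\label{eq:forward}
\begin{gathered}
 F_n(x)=\1_{\{x\ge a_n\}}\min\{p_n,\bar F_n(x)\},\qquad
 \bar F_n(x):=\E[F_{n-1}(x-\xi_n)],\\
 b_n=\inf\{x:\bar F_n(x)\ge p_n\}.
\end{gathered}
\end{equation}
We denote this threshold by $b(a)$ and put $\sigma_a:=\sigma_{a,b(a)}$. Note
that $b_n(a)=-\infty$ for $n\ge N$. Lemma~\ref{lem:greedy} shows that
$\sigma_a\sim\mu$.

The backward inequality determines a floor from a threshold. For $n\ge1$,
\begin{gather}
 V_n(x)=\1_{\{x<b_n\}}\min\{J_n,\bar V_n(x)\},\qquad
 \bar V_{n-1}(x):=1+\E[e^{\xi_n}V_n(x+\xi_n)],\label{eq:backward}\\
 a_n=\inf\{x:\bar V_n(x)\le J_n\}\quad\text{if }n<N,\qquad
 a_n=-\infty\quad\text{if }n\ge N.\label{eq:floor}
\end{gather}

\begin{definition}
A \emph{solution of the system with data $(\mu,J)$} consists of a floor $a$,
the threshold $b=b(a)$, and nonnegative nonincreasing functions $V_n$ that
satisfy \eqref{eq:backward}, \eqref{eq:floor} and $\bar V_0(0)\le J_0$.
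\end{definition}

We look for a solution by alternating between the two inequalities. Start from
$a^1:=(0,-\infty,-\infty,\dots)$. Given $a^k$, let $b^k:=b(a^k)$, put
$V^k_n:=0$ for $n>k$, and compute $V^k_k,\dots,V^k_1$ from \eqref{eq:backward}
with the threshold $b^k$. Then set
\begin{equation}\label{eq:scheme}
 a^{k+1}_n:=k\wedge\inf\{x:\bar V^k_n(x)\le J_n\},
 \qquad 1\le n\le k,\quad n<N,
\end{equation}
with $a_0^{k+1}:=0$ and all other entries equal to $-\infty$.

\subsection{Optimality of the construction}

To a floor $a$ we attach the weights $\pi_0:=1$ and
\begin{equation}\label{eq:weights}
 \pi_n:=e^{Y_n}-e^{W_n}=(e^{a_n}-e^{W_n})^+,\qquad n\ge1,
\end{equation}
and the numbers
\[
 w_n(a):=\E[\pi_n;\sigma_a>n],\qquad
 C_m(a):=\sum_{n\ge m}\E[e^{Y_n};\sigma_a>n].
\]

\begin{theorem}\label{thm:discrete}
For every law $\mu$ and every sequence $J$ of finite delay bounds, the
following are equivalent.
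\begin{enumerate}[label=\textup{(\roman*)}]
\item Some rule $\tau\sim\mu$ satisfies $\cJ_n(\tau)\le J_n$ for all $n\ge0$.
\item $C_0(a)\le\sum_{n\ge0}J_nw_n(a)$ for every finitely supported floor $a$.
\item For every $\eps>0$, the system with data $(\mu,J+\eps)$ has a solution.
\item Some CUSUM rule $\sigma\sim\mu$, with restarts only at times not charged
by $\mu$, satisfies $\cJ_n(\sigma)\le J_n$ for all $n\ge0$.
\end{enumerate}
If they hold, the scheme \eqref{eq:scheme} run with $J+\eps$ increases to a
solution in \textup{(iii)}. The corresponding rule has no restarts, has law
$\mu$, and obeys the bounds $J+\eps$.
\end{theorem}

The choice $J_n=\cJ_n(\tau)$ gives the domination statement of the
introduction. Constant bounds give the value of the constrained problem:
\[
 \cJ^*(\mu)=\sup\Big\{\frac{C_0(a)}{\sum_nw_n(a)}:
 a\text{ is a finitely supported floor}\Big\}.
\]

\begin{corollary}\label{cor:closed}
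Let $\mathcal C$ be a weakly closed set of laws on $\{1,2,\dots,\infty\}$. If
the infimum of $\cJ$ over the rules with law in $\mathcal C$ is finite, it is
attained by a CUSUM rule, possibly with restarts.
\end{corollary}

This covers, for instance, the constraint
$\sup_n\Pbb(n\le\tau<n+m)\le\alpha$ of \cite{Lai}, and any family of bounds
$\Pbb(\tau\le n)\le\alpha_n$. The corollary does not say which law in
$\mathcal C$ is optimal. For a single horizon this can be settled directly.

\begin{proposition}\label{prop:horizon}
Fix an integer $L\ge1$ and a number $J\in(1,L+1)$. For $z\ge0$ put
$g_L(z):=1-z$. For $n=L,\dots,0$, let $z_n$ be the smallest minimizer of
$Jz+g_n(z)$ on $[0,\infty)$ and, if $n\ge1$, put
\[
 f_n(z):=J(z_n-z)^++g_n(z\vee z_n),\qquad
 g_{n-1}(z):=\E\big[f_n(ze^{\xi_n})^+\big]-z .
\]
Then $z_0>0$ and each $f_n$ has a unique zero $\beta_n$. Let $\sigma$ be the
CUSUM rule with $a_n=\log(z_n/z_0)$ and $b_n=\log(\beta_n/z_0)$ for
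$1\le n\le L$, and $b_{L+1}=-\infty$. Then $\cJ(\sigma)=J$, and every rule
$\tau$ with $\cJ(\tau)\le J$ satisfies
\[
 \Pbb(\tau\le L)\ge\Pbb(\sigma\le L)+z_0\big(J-\cJ(\tau)\big).
\]
In particular, $\sigma$ minimizes $\cJ$ subject to
$\Pbb(\tau\le L)\le\Pbb(\sigma\le L)$.
\end{proposition}

\begin{remark}
Neither the moving floor nor the restarts can be dropped from
Theorem~\ref{thm:discrete}. Take Gaussian $\xi_n$ and
$\mu=\frac12(\delta_2+\delta_3)$. For $\tau\sim\mu$,
\[
 \cJ(\tau)=\cJ_0(\tau)\ge2+\E[e^{Z_2};\tau=3],\qquad
 \cJ_1(\tau)\ge1+\E[e^{\xi_2};\tau=3].
\]
By the Neyman--Pearson lemma, the only minimizer of $\cJ$ stops at time $2$
when $Z_2$ exceeds its median. It has $a_1=-\infty$, and the constant floor is
strictly worse. The only minimizer of $\cJ_1$ stops at time $2$ when $\xi_2$
exceeds its median, which requires a restart at time $1$.
\end{remark}

\subsection{The Brownian problem}

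We return to \eqref{eq:delay}, where rules take values in $[0,\infty]$. For a
law $\mu$, put $p(t):=\mu((t,\infty])$ and $T:=\inf\{t:p(t)=0\}$. Given
$a:[0,\infty)\to[-\infty,\infty)$, $b:(0,\infty)\to(-\infty,\infty]$ and a set
$R\subset(0,\infty)$ of restart times, define
\[
 \sigma_{a,b,R}:=\inf\big\{t>0:Z_t-Z_s>b(t)-a(s)
 \text{ for some }s\in[0,t)\text{ with }(s,t)\cap R=\varnothing\big\}.
\]
This is a stopping time, because $\{\sigma_{a,b,R}<t\}$ is given by an open set
of paths on $[0,t]$. A \emph{clock} is a random time $\zeta$ that is
independent of $B$ and enters the filtration only through the process
$\1_{\{\zeta\le t\}}$. An \emph{extended CUSUM rule} is a rule of the form
$\sigma_{a,b,R}\wedge\zeta$.

\begin{theorem}\label{thm:brownian}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $J:[0,\infty)\to[0,\infty)$ be continuous, and let $\tau$ be a rule
with $\cJ_s(\tau)\le J(s)$ for all $s$. Then some extended CUSUM rule has the
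same law as $\tau$ and obeys the same bounds.
\item Let $\mathcal C$ be a weakly closed set of laws on $[0,\infty]$. If the
infimum of $\cJ$ over the rules with law in $\mathcal C$ is finite, it is
attained by an extended CUSUM rule.
\end{enumerate}
\end{theorem}

With $\mathcal C=\{\mu\}$, part (ii) gives a minimizer in \eqref{eq:problem}.
Under further assumptions, two boundaries suffice.

\begin{theorem}\label{thm:plain}
Let $\mu$ be an absolutely continuous law on $(0,\infty)$, and let
$\cJ^*(\mu)\le J<\infty$. Assume that
\begin{equation}\label{eq:slack}
 \text{for each $s\in(0,T)$, some rule $\rho\sim\mu$ has }
 \sup_{t\ge s}\cJ_t(\rho)<J .
\end{equation}
Then there are boundaries $a$ and $b$, respectively upper and lower
semicontinuous on $(0,T)$, such that $\sigma_{a,b,\varnothing}\sim\mu$ and
$\cJ(\sigma_{a,b,\varnothing})\le J$.

Condition \eqref{eq:slack} holds for every $J>\cJ^*(\mu)$. If $\mu$ has a
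hazard rate $h$ such that $h(t)-\kappa t$ is nondecreasing on $(0,T)$ for some
$\kappa>0$, then $\cJ^*(\mu)<\infty$ and \eqref{eq:slack} also holds for
$J=\cJ^*(\mu)$.
\end{theorem}

The last assumption is met by the uniform law on $[0,T]$ and by the Rayleigh
and Gompertz laws.

\begin{remark}
With $\mathcal A:=\frac{\theta^2}2(\partial_{xx}+\partial_x)$, the formal limit
of \eqref{eq:forward}--\eqref{eq:floor} is
\begin{align*}
 \max\{F_t-\mathcal AF,\ F-p\}&=0\quad\text{for }x>a(t),& F(t,a(t))&=0,\\
 \max\{-V_t-\mathcal AV-1,\ V-J\}&=0\quad\text{for }x<b(t),& V(t,b(t))&=0.
\end{align*}
Here $b$ is the free boundary of the first line and $a$ that of the second. The
variational inequality of \cite{DZ} is the mirror image of the first line, with
$a\equiv0$ and no drift. We neither prove nor use this limiting system.
\end{remark}

\section{Proof of the discrete-time results}\label{sec:discrete}

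\subsection{Comparison for a fixed floor}

Among the rules with law $\mu$, the rule $\sigma_a$ keeps the statistic of the
surviving paths as low as possible.

\begin{lemma}\label{lem:greedy}
For every floor $a$, we have $\sigma_a\sim\mu$. For every rule $\rho\sim\mu$,
\[
 \Pbb(\rho>n,\,W_n\le x)\le\Pbb(\sigma_a>n,\,W_n\le x),
 \qquad n\ge1,\ x\in\R .
\]
\end{lemma}

\begin{proof}
Suppose that $\Pbb(\sigma_a>n-1)=p_{n-1}$ and
\[
 \Pbb(\rho>n-1,\,Y_{n-1}\le x)\le F_{n-1}(x)=\Pbb(\sigma_a>n-1,\,Y_{n-1}\le x)
\]
for all $x$, as is the case for $n=1$. By independence,
$\bar F_n(x)=\Pbb(\sigma_a>n-1,\,W_n\le x)$. This function is continuous and
rises from $0$ to $p_{n-1}\ge p_n$. Hence $\bar F_n(b_n)=p_n$, where the value
at $\pm\infty$ is a limit. It follows that
\[
 \Pbb(\sigma_a>n,\,W_n\le x)=\bar F_n(x\wedge b_n)=\min\{p_n,\bar F_n(x)\}.
\]
The same probability for $\rho$ is at most $p_n$, and also at most
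$\Pbb(\rho>n-1,\,W_n\le x)\le\bar F_n(x)$. Finally, $\{Y_n\le x\}$ equals
$\{W_n\le x\}$ if $x\ge a_n$ and is empty otherwise. This closes the induction.
\end{proof}

Iterating $e^{Y_n}=e^{\xi_n}e^{Y_{n-1}}+\pi_n$ gives
$e^{Y_n}=e^{Y_m}e^{Z_n-Z_m}+\sum_{m<i\le n}\pi_ie^{Z_n-Z_i}$ for $n\ge m$. By
Tonelli's theorem, every rule $\rho$ therefore satisfies
\begin{equation}\label{eq:identity}
 \sum_{n\ge m}\E[e^{Y_n};\rho>n]
 =\E[e^{Y_m}D_m(\rho)]+\sum_{n>m}\E[\pi_nD_n(\rho)].
\end{equation}
The same recursion gives
$\E[e^{Y_n};\sigma_a>n]\le\E[e^{Y_{n-1}};\sigma_a>n-1]+w_n(a)$. Since
$Y_n\ge a_n$, we obtain
\begin{equation}\label{eq:mass}
 p_ne^{a_n}\le\E[e^{Y_m}]+\sum_{i>m}w_i(a),\qquad n>m.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $m\ge0$, and let $\rho\sim\mu$ have $\cJ_n(\rho)<\infty$ for $n\ge m$.
Then, for every floor $a$,
\[
 C_m(a)\le\cJ_m(\rho)\,\E[e^{Y_m}]+\sum_{n>m}\cJ_n(\rho)\,w_n(a).
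\]
\end{lemma}

\begin{proof}
For $n\ge1$, the variable $e^{Y_n}$ is a nondecreasing function of $W_n$, and
$\pi_n$ is a nonincreasing one. The two measures compared in
Lemma~\ref{lem:greedy} have the same mass. Hence
\[
 \E[e^{Y_n};\sigma_a>n]\le\E[e^{Y_n};\rho>n],\qquad
 \E[\pi_n;\rho>n]\le w_n(a),
\]
with equality for $n=0$. Now use \eqref{eq:identity} and
$D_n(\rho)\le\cJ_n(\rho)\1_{\{\rho>n\}}$.
\end{proof}

\subsection{The monotone scheme}

By independence, a CUSUM rule $\sigma=\sigma_{a,b}$ has
$D_n(\sigma)=U_n(Y_n)\1_{\{\sigma>n\}}$, where $(U_n)$ is the smallest
nonnegative solution of
\begin{equation}\label{eq:linear}
 U_{n-1}(y)=1+\E\big[e^{\xi_n}\1_{\{y+\xi_n<b_n\}}\,
 U_n\big((y+\xi_n)\vee a_n\big)\big],\qquad n\ge1.
\end{equation}
Indeed, iterating \eqref{eq:linear} from zero produces the partial sums of the
series that defines $D_n$. We also note that if $V_n$ is bounded and
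nonincreasing, then $\bar V_{n-1}$ is nonincreasing and continuous, because
$\xi_n$ is atomless. This applies to solutions and to all steps of the scheme.

\begin{lemma}\label{lem:verify}
If $(a,b,V)$ solves the system with data $(\mu,J)$, then
$\cJ_n(\sigma_a)\le J_n$ for all $n$.
\end{lemma}

\begin{proof}
For $1\le n<N$, continuity and \eqref{eq:floor} give
$\min\{J_n,\bar V_n(x)\}=\bar V_n(x\vee a_n)$. For $n\ge N$, we have
$b_n=-\infty$. Thus $(\bar V_n)$ solves \eqref{eq:linear}, and
$U_n\le\bar V_n$. For $1\le n<N$, the inequality $Y_n\ge a_n$ implies
$\bar V_n(Y_n)\le J_n$. For $n=0$ this bound is part of the definition of a
solution, and for $n\ge N$ the delay vanishes.
\end{proof}

The next lemma is the main step. The scheme never raises the floor further than
the delay bounds require, and this keeps the total weight under control.

\begin{lemma}\label{lem:scheme}
Assume condition \textup{(ii)} of Theorem~\ref{thm:discrete}, and run the
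scheme with $J':=J+\eps$, where $\eps>0$. Then $(a^k,b^k,V^k)$ increases to a
solution $(a,b,V)$ of the system with data $(\mu,J')$.

If, moreover, $\eta>0$ and some rule $\rho\sim\mu$ has
$\cJ_n(\rho)\le J'_n-\eta$ for all $n\ge m$, then the limiting floor satisfies
\begin{equation}\label{eq:growth}
 p_ne^{a_n}\le(1+J'_m/\eta)\,\E[e^{Y_m}],\qquad n>m.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: monotonicity.}
Raising the floor lowers every $\bar F_n$, and so raises the threshold. Raising
the threshold or the index $k$ raises every $\bar V_n^k$, and so raises the
right-hand side of \eqref{eq:scheme}. Since $a^1\le a^2$, the sequences $a^k$,
$b^k$ and $V^k$ are nondecreasing in $k$.

\smallskip
\noindent\emph{Step 2: the delay from the floor.}
Let $n\ge1$ and $a^k_n>-\infty$. As $a^k_n\le a^{k+1}_n$, formula
\eqref{eq:scheme} shows that $\bar V^k_n>J'_n$ on $(-\infty,a^k_n)$. Hence
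$\bar V^k_n(a^k_n)\ge J'_n$. Consequently, whether or not $a_n^k$ is finite,
\[
 V^k_n(x)\le\1_{\{x<b^k_n\}}\bar V^k_n(x\vee a^k_n),\qquad n\ge1.
\]
Let $U^k$ be the delay functions of $\sigma_{a^k}$. We have
$\bar V^k_n=1\le U^k_n$ for $n\ge k$. Backward induction in \eqref{eq:linear}
extends $\bar V^k_n\le U^k_n$ to all $n\ge0$. For $n\ge1$, the weight $\pi_n$
is positive only when $Y_n=a^k_n$, and then $U^k_n(Y_n)\ge J'_n$. Applying
\eqref{eq:identity} to $\sigma_{a^k}$, we find
\begin{equation}\label{eq:lower}
 C_0(a^k)\ge\bar V^k_0(0)+\sum_{n\ge1}J'_nw_n(a^k),\qquad
 C_m(a^k)\ge\sum_{n>m}J'_nw_n(a^k).
\end{equation}

\smallskip
\noindent\emph{Step 3: uniform bounds.}
The floor $a^k$ is finitely supported, so the sums in \eqref{eq:lower} are
finite. The first inequality and condition (ii) give
\[
 \bar V^k_0(0)+\eps\sum_{n\ge1}w_n(a^k)\le J_0 .
\]
By \eqref{eq:mass} with $m=0$, we get $p_ne^{a^k_n}\le1+J_0/\eps$. Thus
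$a:=\lim_ka^k$ is a floor.

\smallskip
\noindent\emph{Step 4: the limit.}
Since $\1_{\{x\ge a^k_n\}}\downarrow\1_{\{x\ge a_n\}}$, the forward functions
$\bar F_n^k$ of $a^k$ decrease to those of $a$. The sets
$\{\bar F^k_n\ge p_n\}=\{x\in\R:x\ge b_n^k\}$ then decrease to
$\{\bar F_n\ge p_n\}$, so $b^k\uparrow b:=b(a)$. Next,
$\1_{\{x<b^k_n\}}\uparrow\1_{\{x<b_n\}}$, and monotone convergence shows that
$V:=\lim_kV^k$ satisfies \eqref{eq:backward} with $J'$. The sets
$\{\bar V^k_n\le J'_n\}$ decrease to $\{\bar V_n\le J'_n\}$, which gives
\eqref{eq:floor} in the same way. Step 3 gives $\bar V_0(0)\le J_0$.

For the last assertion, Lemma~\ref{lem:compare} and the second inequality in
\eqref{eq:lower} yield
\[
 \eta\sum_{n>m}w_n(a^k)\le J'_m\,\E[e^{Y^k_m}],
\]
where $Y^k\le Y$ is the statistic of $a^k$. Insert this in \eqref{eq:mass} and
let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}

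Restarts appear when $\eps$ tends to zero.

\begin{lemma}\label{lem:compact}
Every sequence of CUSUM rules $\sigma^k$ without restarts has a subsequence
along which $\1_{\{\sigma^k>n\}}\to\1_{\{\sigma>n\}}$ almost surely for all
$n$. Here $\sigma$ is a CUSUM rule with restarts only at times that its law
does not charge. Along this subsequence,
$\cJ_n(\sigma)\le\liminf_k\cJ_n(\sigma^k)$.
\end{lemma}

\begin{proof}
Let $a^k,b^k$ now denote the boundaries of $\sigma^k$, and put
$A^k_n:=\max_{m\le n}a^k_m$. Pass to a subsequence along which
\[
 A^k_n-A^k_{n-1},\qquad a^k_n-A^k_n,\qquad b^k_n-A^k_{n-1}
\]
converge in $[-\infty,\infty]$ for every $n\ge1$. Let $R$ be the set of $n$ for
which the first limit is infinite, and let $r(n)$ be the largest element of
$R\cup\{0\}$ not exceeding $n$. Then $A^k_n-A^k_{r(n)}$ has a finite limit, and
we may define
\[
 a_n:=\lim_k\big(a^k_n-A^k_{r(n)}\big)<\infty,\qquad
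 b_n:=\lim_k\big(b^k_n-A^k_{r(n-1)}\big).
\]
We have $a_n=0$ on $R\cup\{0\}$. Let $\sigma$ be the rule given by $a$, $b$ and
$R$. By induction, on every path,
\[
 W^k_n-A^k_{r(n-1)}\to W_n,\qquad Y^k_n-A^k_{r(n)}\to Y_n .
\]
For $n\in R$, the second limit holds because $W_n^k-A_n^k\to-\infty$. Since
$\Pbb(W_n=b_n)=0$, the indicators converge almost surely. The conditional Fatou
lemma gives the bound on the delays.

A restart at a time $n$ with $b_n<\infty$ can be removed. Adding a common
constant to $(a_m)_{m\ge n}$ and $(b_m)_{m>n}$ does not change the rule, so we
may arrange that $a_n\ge b_n$. Then $W_n\vee a_n=a_n$ on $\{\sigma>n\}$, and the
restart has no effect. Treating such times in increasing order alters each
entry finitely often. At the remaining restarts $b_n=\infty$, so
$\Pbb(\sigma=n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete} and Corollary~\ref{cor:closed}]
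Lemma~\ref{lem:compare} with $m=0$ shows that (i) implies (ii).
Lemma~\ref{lem:scheme} shows that (ii) implies (iii) and that the scheme
converges. Under (iii), Lemmas~\ref{lem:greedy} and~\ref{lem:verify} provide
CUSUM rules with law $\mu$ and delay bounds $J+1/k$, and
Lemma~\ref{lem:compact} gives (iv). Clearly (iv) implies (i).

For the corollary, the last assertion of the theorem allows us to choose a
minimizing sequence of CUSUM rules without restarts. The limit in
Lemma~\ref{lem:compact} has its law in $\mathcal C$ and attains the infimum.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:horizon}}

We claim that $g_n$ is convex and $C^1$, with $g_n(0)>0$, $g_n(z)\ge-z$ and
$g_n'\le-1$. This holds for $n=L$; assume it for some $n\ge1$. As $J>1$, the
minimum of $Jz+g_n(z)$ is attained and positive, and it equals $f_n(0)$. The
function $f_n$ is convex and $C^1$, with
$f_n'(z)=g_n'(z\vee z_n)\in[-J,-1]$. It therefore has a unique zero
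$\beta_n>0$. Since $\xi_n$ is atomless,
\begin{equation}\label{eq:derivative}
 -g'_{n-1}(z)=1-\E\big[e^{\xi_n}\1_{\{ze^{\xi_n}<\beta_n\}}\,
 g_n'(ze^{\xi_n}\vee z_n)\big],
\end{equation}
and the claim follows for $n-1$. At $z=0$ we get
$-g'_{n-1}(0)=1+\min\{J,-g'_n(0)\}$. Hence $-g_0'(0)=\min\{L+1,J+1\}>J$, and
$z_0>0$.

Comparing \eqref{eq:derivative} with \eqref{eq:linear} shows that the delay
functions of $\sigma$ are $U_n(y)=-g_n'(z_0e^y)$ for $n\le L$. Thus
$U_n(Y_n)\le J$, with equality when $\pi_n>0$. In particular $\cJ(\sigma)=J$.

For rules $\tau\le L+1$, consider
\[
 \Phi(\tau):=\Pbb(\tau>L)+z_0\sum_{n=0}^L\E[J\pi_n-e^{Y_n};\tau>n].
\]
Maximizing $\Phi$ is an ordinary stopping problem. Stopping at a time
$n\in\{1,\dots,L\}$ earns nothing further, while by backward induction
continuing is worth $f_n(z_0e^{W_n})$. Hence $\sigma$ maximizes $\Phi$. By
\eqref{eq:identity},
\[
 \Phi(\tau)-\Pbb(\tau>L)=z_0\sum_{n=0}^L\E\big[\pi_n(J-D_n(\tau));\tau>n\big].
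\]
This vanishes for $\sigma$. If $\cJ(\tau)\le J$, all terms are nonnegative, and
the term $n=0$ contributes at least $z_0(J-\cJ(\tau))$. This proves the
inequality for $\tau\le L+1$. A general $\tau$ can be replaced by
$\tau\wedge(L+1)$, which does not increase $\cJ$. \qed

\section{Proof of the Brownian theorem}\label{sec:brownian}

\subsection{Passage to rough boundaries}

A \emph{grid rule} with mesh $\Delta$ is a stopping time $\Delta\sigma_{a,b}$,
where $\sigma_{a,b}$ is a CUSUM rule without restarts for
$\xi_n=Z_{n\Delta}-Z_{(n-1)\Delta}$. We regard its boundaries as functions of
real time, with $a=-\infty$ and $b=\infty$ wherever they are not defined.

Recall that $f_k$ \emph{$\Gamma$-converges} to $f$ if
$\liminf_kf_k(x_k)\ge f(x)$ whenever $x_k\to x$, and each $x$ admits a sequence
$x_k\to x$ with $f_k(x_k)\to f(x)$. On a separable metric space, every sequence
of extended-real functions has a $\Gamma$-convergent subsequence, and the limit
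is lower semicontinuous \cite{DalMaso}.

\begin{proposition}\label{prop:limit}
Let $\sigma^k$ be grid rules whose laws converge weakly on $[0,\infty]$ to
$\mu$. There are a subsequence and an extended CUSUM rule $\sigma$ such that,
for all $t$ outside a countable set,
\begin{equation}\label{eq:weak}
 \E[X;\sigma^k>t]\to\E[X;\sigma>t]\qquad\text{for all }X\in L^2(\cF^B_\infty).
\end{equation}
In particular, $\sigma\sim\mu$.
\end{proposition}

\begin{proof}
We will choose a clock $\zeta\le T$, so \eqref{eq:weak} is automatic for $t>T$.
We may thus assume $T>0$ and work on $[0,T)$.

\smallskip
\noindent\emph{Step 1: the boundaries.}
Put $A^k(u):=\sup_{s\le u}a^k(s)$ and fix $t<T$. On $\{\sigma^k>t\}$, we have
$b^k(v)>A^k(u)-2\sup_{[0,t]}|Z|$ for all $u<v\le t$. Since
$\liminf_k\Pbb(\sigma^k>t)\ge p(t)>0$, there is a constant $K_t$ such that, for
large $k$,
\begin{equation}\label{eq:bA}
 b^k(v)\ge A^k(u)-K_t,\qquad 0\le u<v\le t.
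\end{equation}
In particular, $c^k(u,v):=b^k(v)-a^k(u)\in(-\infty,\infty]$ is well defined
there. We say that the window $[u,v]$ is \emph{crossed} if
$Z_v-Z_u\ge c^k(u,v)$. Then $\sigma^k\le t$ exactly when some window in $[0,t]$
is crossed.

Pass to a subsequence along which $A^k(v)-A^k(u)$ converges in $[0,\infty]$ for
all rational $0\le u<v$. Let $R$ be the set of $r\in(0,T)$ such that this limit
is infinite whenever $u<r<v$. The set $(0,T)\setminus R$ is open. In each of
its components $I=(r,r')$, choose a point $u_I$. By a finite covering,
$A^k-A^k(u_I)$ is bounded on compact subsets of $I$, uniformly in $k$. Hence
$A^k(u_I)-a^k$ is uniformly bounded below near each point of $[r,r')$. By
\eqref{eq:bA}, so is $b^k-A^k(u_I)$ near each point of $(r,r']\cap(0,T)$, for
large $k$.

Along a further subsequence, these two sequences $\Gamma$-converge on $[0,T)$
for every $I$. Define $-a$ on $[r,r')$ as the first limit, and $b$ on
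$(r,r']\cap(0,T)$ as the second. At all remaining points, put $a:=-\infty$ and
$b:=\infty$. Then $c^k$ $\Gamma$-converges on $\{0\le u<v<T\}$ to
\[
 c(u,v):=\begin{cases}b(v)-a(u),&(u,v)\cap R=\varnothing,\\
 \infty,&\text{otherwise.}\end{cases}
\]
In the first case, $(u,v)$ lies in one component, and we add two
$\Gamma$-limits in separate variables, neither equal to $-\infty$. In the
second case, choose rationals $u<u'<v'<v$ with $(u',v')\cap R\ne\varnothing$,
and $t\in(v,T)$. By \eqref{eq:bA},
$c^k\ge A^k(v')-A^k(u')-K_t\to\infty$ near the point $(u,v)$.

Put $\hat\sigma:=\sigma_{a,b,R}$. From now on, fix $t\in(0,T)$ with
$\mu(\{t\})=\Pbb(\hat\sigma=t)=0$. Given $\delta\in(0,t)$, call a window in
$[0,t]$ \emph{long} if its length is at least $\delta$, and \emph{short}
otherwise. Let $S^k_\delta$ be the event that no short window is crossed.

\smallskip
\noindent\emph{Step 2: long windows.}
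If $\hat\sigma<t$, then $Z_v-Z_u>c(u,v)$ for some $u<v<t$. By
$\Gamma$-convergence and continuity of $Z$, we have $\sigma^k<t$ for large $k$.

Next, let $\Lambda(Z)$ be the supremum of $Z_v-Z_u-c(u,v)$ over the compact set
of long windows. We use the change of drift from \cite[Lemma~4.3]{BEES}. For
$Z^\eps_u:=Z_u+\eps u$, we have $\Lambda(Z^\eps)\ge\Lambda(Z)+\eps\delta$. The
law of $Z^\eps$ on $[0,t]$ tends to that of $Z$ in total variation as
$\eps\downarrow0$. Therefore
\[
 \Pbb(\Lambda(Z)\ge0)\le\Pbb(\Lambda(Z^\eps)>0)\longrightarrow\Pbb(\Lambda(Z)>0),
\]
and $\Lambda(Z)\ne0$ almost surely. On $\{\hat\sigma>t\}$ we thus have
$\Lambda(Z)<0$ almost surely. By compactness and the lower bound in
$\Gamma$-convergence,
\begin{equation}\label{eq:long}
 \text{a.s.\ on $\{\hat\sigma>t\}$, no long window is crossed for large $k$.}
\end{equation}
Together, the two cases give, for each $\delta$,
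\begin{equation}\label{eq:split}
 \1_{\{\sigma^k>t\}}-\1_{\{\hat\sigma>t\}}\1_{S^k_\delta}\longrightarrow0
 \quad\text{almost surely.}
\end{equation}

\smallskip
\noindent\emph{Step 3: short windows.}
We claim that
\begin{equation}\label{eq:cov}
 \lim_{\delta\downarrow0}\limsup_k
 \big|\E[X;S^k_\delta]-\E[X]\,\Pbb(S^k_\delta)\big|=0,
 \qquad X\in L^2(\cF^B_\infty).
\end{equation}
By conditioning on $\cF^B_t$, linearity and density, it suffices to take
\[
 X=\exp\Big(\int_0^t\varphi\,dB-\frac12\int_0^t\varphi^2\,du\Big)
\]
with $\varphi$ bounded and deterministic.

The event that some window inside $[u,v]$ is crossed is independent of
$\{\sigma^k>u\}$, and it forces $\sigma^k\le v$. For $v\le t$, its probability
is therefore at most
\begin{equation}\label{eq:hazard}
 \Pbb(u<\sigma^k\le v)\big/\Pbb(\sigma^k>t).
\end{equation}
Take a partition $0=t_0<\dots<t_m=t$ of mesh at most $\eta$, such that
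$t_1,\dots,t_m$ are not atoms of $\mu$. Let $E_i$ be the event that some short
window inside $[t_{i-1},t_i]$ is crossed. The events $S^k_\delta$ and
$\bigcap_iE_i^c$ differ only if some crossed short window has a partition point
in its interior. For small $\delta$, by \eqref{eq:hazard}, the upper limit in
$k$ of the probability of this is at most
\[
 \frac1{p(t)}\sum_{0<i<m}\mu([t_i-\delta,t_i+\delta]),
\]
which tends to zero with $\delta$.

Write $X=\prod_iX_i$, where $X_i$ is the factor coming from $[t_{i-1},t_i]$.
The pairs $(X_i,\1_{E_i})$ are independent, $\E[X_i]=1$, and
$\E[(X_i-1)^4]\le K(t_i-t_{i-1})^2$ with $K$ depending only on $\varphi$ and
$t$. By \eqref{eq:hazard}, $\sum_i\Pbb(E_i)\le1/\Pbb(\sigma^k>t)$. All factors
in the next two products lie in $[0,1]$, so H\"older's inequality gives
\begin{align*}
 \Big|\prod_i\E[X_i;E_i^c]-\prod_i\Pbb(E_i^c)\Big|
 &\le\sum_i\E\big[|X_i-1|;E_i\big]\\
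 &\le\Big(\sum_i\E[(X_i-1)^4]\Big)^{1/4}\Big(\sum_i\Pbb(E_i)\Big)^{3/4}
 \le\frac{(K\eta t)^{1/4}}{\Pbb(\sigma^k>t)^{3/4}} .
\end{align*}
Letting $k\to\infty$, then $\delta\downarrow0$, and then $\eta\downarrow0$
proves \eqref{eq:cov}.

\smallskip
\noindent\emph{Step 4: the clock.}
By \eqref{eq:split}, $\Pbb(\hat\sigma>t)\ge p(t)>0$. Put
$q(t):=p(t)/\Pbb(\hat\sigma>t)$. Combining \eqref{eq:split} with \eqref{eq:cov}
for $X\1_{\{\hat\sigma>t\}}$, we get
\[
 \lim_{\delta\downarrow0}\limsup_k
 \big|\E[X;\sigma^k>t]-\E[X;\hat\sigma>t]\,\Pbb(S^k_\delta)\big|=0 .
\]
The choice $X=1$ gives
$\lim_{\delta\downarrow0}\limsup_k|\Pbb(S^k_\delta)-q(t)|=0$. Hence
\[
 \E[X;\sigma^k>t]\to q(t)\,\E[X;\hat\sigma>t].
\]
The event $S^k_\delta$ shrinks as $t$ grows. So $q$ is nonincreasing and at
most $1$ on the times considered, which omit only a countable set. The formula
for $q$ is right-continuous, and both properties extend to $[0,T)$. Put $q:=0$
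on $[T,\infty)$, and take a clock with $\Pbb(\zeta>t)=q(t)$. Then
$\sigma:=\hat\sigma\wedge\zeta$ satisfies \eqref{eq:weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:brownian}}\label{sec:pfbrownian}

Let $J$ be continuous, and let $\tau_k$ be rules whose laws converge weakly to
$\mu$, with $\cJ_s(\tau_k)\le J(s)+\eps_k$ for all $s$ and $\eps_k\to0$. We
construct an extended CUSUM rule $\sigma\sim\mu$ with $\cJ_s(\sigma)\le J(s)$.
Part (i) is the case of a constant sequence. For part (ii), take a minimizing
sequence with convergent laws, and let $J$ be the infimum.

Put $\Delta:=1/k$. For any rule $\rho$, the time
$\bar\rho:=\lfloor\rho/\Delta\rfloor+1$ is a rule in the filtration
$(\cF_{n\Delta})_n$, and $\rho\le\Delta\bar\rho\le\rho+\Delta$. For
$t<i\Delta$, we have $\{\bar\rho>i\}\subset\{\rho>t\}$. As $e^Z$ is a
martingale, it follows that
\begin{equation}\label{eq:round}
 \Delta D_n(\bar\rho)\le\Delta+D_{n\Delta}(\rho),
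\end{equation}
with the discrete delay on the left. Apply Theorem~\ref{thm:discrete} to
$\bar\tau_k$, with the bounds $J_n=1+(J(n\Delta)+\eps_k)/\Delta$ and with
$\eps=1$. The scheme gives a grid rule $\sigma^k$ with the law of
$\Delta\bar\tau_k$. At grid points, the delay of a grid rule is $\Delta$ times
its discrete delay. Hence
\[
 \cJ_s(\sigma^k)\le J(s)+\eps_k+2\Delta\qquad\text{at every grid point }s.
\]
The laws of $\sigma^k$ converge to $\mu$. Let $\sigma=\hat\sigma\wedge\zeta$ be
given by Proposition~\ref{prop:limit}.

Let $s$ be a time at which \eqref{eq:weak} holds, and let $s_k$ be the first
grid point after $s$. For bounded $\cF^B_s$-measurable $X\ge0$,
\[
 \int_{s_k}^\infty\E\big[Xe^{Z_t-Z_{s_k}};\sigma^k>t\big]\,dt
 \le\big(J(s_k)+\eps_k+2\Delta\big)\,\E[X;\sigma^k>s].
\]
Since $e^{Z_t-Z_{s_k}}\to e^{Z_t-Z_s}$ in $L^2$, Fatou's lemma and
\eqref{eq:weak} yield
\[
 \int_s^\infty q(t)\,\E\big[Xe^{Z_t-Z_s};\hat\sigma>t\big]\,dt
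 \le J(s)\,q(s)\,\E[X].
\]
Approximation from the right and Fatou's lemma extend this to every $s\ge0$. If
$q(s)>0$, then
\[
 D_s(\sigma)=\frac{\1_{\{\zeta>s\}}}{q(s)}\,
 \E\Big[\int_s^\infty q(t)e^{Z_t-Z_s}\1_{\{\hat\sigma>t\}}\,dt\,\Big|\,\cF^B_s\Big]
 \le J(s).
\]
If $q(s)=0$, then $D_s(\sigma)=0$. \qed

\section{Proof of Theorem~\ref{thm:plain}}\label{sec:plain}

By Theorem~\ref{thm:brownian}(ii), some rule $\tau\sim\mu$ has
$\cJ(\tau)\le J$. Repeat the construction of Section~\ref{sec:pfbrownian} with
$\tau_k=\tau$ and $\eps_k=0$. The scheme is then run with the constant bound
$J'=2+J/\Delta$. We keep the notation of Section~\ref{sec:brownian}, and show
that $R=\varnothing$ and $q=1$ on $[0,T)$. Since $p(T-)=0$, this gives
$\hat\sigma=\sigma$ almost surely, and hence the first assertion.

\smallskip
\noindent\emph{Step 1: there are no restarts.}
Fix $s\in(0,T)$, take $\rho$ from \eqref{eq:slack}, and put
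$\eta:=J-\sup_{t\ge s}\cJ_t(\rho)>0$. Let $\Delta\le s$ and
$m:=\lceil s/\Delta\rceil$. The rule $\bar\rho$ has the same law as $\bar\tau$.
By \eqref{eq:round}, $\cJ_n(\bar\rho)\le J'-\eta/\Delta$ for $n\ge m$. Also
$\Pbb(\sigma^k>t)\ge p(t)$. Thus \eqref{eq:growth} gives, for $t>2s$,
\[
 p(t)\,e^{a^k(t)}\le\Big(1+\frac{J+2\Delta}{\eta}\Big)\,e^{A^k(2s)}\,
 \E\Big[\sup_{u\le v\le2s}e^{Z_v-Z_u}\Big].
\]
Hence $A^k(t)-A^k(2s)$ is bounded in $k$ whenever $2s<t<T$. As $s$ is
arbitrary, $R=\varnothing$. The only component is now $(0,T)$. On it, $a$ is
upper semicontinuous and $b$ is lower semicontinuous, since $-a$ and $b$ are
$\Gamma$-limits.

\smallskip
\noindent\emph{Step 2: the boundaries meet on a null set.}
The set $Q:=\{t\in(0,T):a(t)\ge b(t)\}$ is relatively closed. Suppose that it
has a compact subset $Q'$ of Lebesgue measure $\ell>0$. On $Q'$, the function
$a$ is bounded above and $b$ is bounded below, so $a$ is bounded. For each $m$,
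choose $v_0<\dots<v_m$ in $Q'$ that divide it into parts of equal measure. Then
$v_i-v_{i-1}\ge\ell/m$. Put
\[
 x_i:=a(v_i)-a(v_{i-1})-(Z_{v_i}-Z_{v_{i-1}}).
\]
The event $\{\hat\sigma>\max Q'\}$ has positive probability. On it, every $x_i$
is nonnegative, because $a(v_i)\ge b(v_i)$. The sum then telescopes, and
\[
 \sum_{i=1}^m|x_i|\le2\sup_{Q'}|a|+2\sup_{Q'}|Z| .
\]
On the other hand, the $x_i$ are independent Gaussian variables with variance
at least $\theta^2\ell/m$. Whatever their means, each exceeds
$|\theta|\sqrt{\ell/m}$ in absolute value with probability at least $0.3$. So
$\sum_i|x_i|\ge\frac14|\theta|\sqrt{\ell m}$ with probability tending to one.
This is a contradiction, and $Q$ is Lebesgue null.

\smallskip
\noindent\emph{Step 3: the clock does not ring before $T$.}
Fix $t\in(0,T)$ with $\Pbb(\hat\sigma=t)=0$, and let $\eps>0$. The compact set
$\{0\}\cup(Q\cap[0,t])$ is $\mu$-null. Cover it by a finite union $O$ of open
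intervals with $\mu(\overline O)<\eps$. On the compact set $[0,t]\setminus O$,
the lower semicontinuous function $b-a$ is positive, so it is at least $2\gamma$
for some $\gamma>0$. For all small $\delta$ and large $k$, we then have
\[
 c^k(u,v)\ge\gamma\qquad\text{whenever }v\in[0,t]\setminus O,\quad v-\delta<u<v .
\]
Otherwise, a subsequence of violating windows would shrink to a point
$v\in[0,t]\setminus O$, and $\Gamma$-convergence would give
$b(v)-a(v)\le\gamma$.

If $\sigma^k\le t$, then either a long window is crossed, or $\sigma^k\in O$,
or $Z$ rises by at least $\gamma$ over a short window. The last event has
probability tending to zero with $\delta$. By \eqref{eq:long},
\[
 \limsup_k\Pbb(\hat\sigma>t,\ \sigma^k\le t)\le\mu(\overline O)<\eps .
\]
Hence $\Pbb(\hat\sigma>t)\le p(t)$, that is, $q(t)=1$. By right-continuity,
$q=1$ on $[0,T)$.

\smallskip
\noindent\emph{Step 4: verification of \eqref{eq:slack}.}
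For $J>\cJ^*(\mu)$, any rule $\rho\sim\mu$ with $\cJ(\rho)<J$ will do. Now
suppose that $h(t)-\kappa t$ is nondecreasing. A clock with law $\mu$ has delay
at most $\int_0^\infty e^{-\kappa u^2/2}\,du$, so $J:=\cJ^*(\mu)$ is finite. It
is positive, because it is attained by a strictly positive rule.

Fix $s\in(0,T)$. Let $\tau'$ be an optimal extended CUSUM rule, applied to
$B_{s+\cdot}-B_s$. Take two further independent clocks: $\zeta_0$ with law
$\mu$, and $\zeta_1\le T-s$ with hazard rate $h(s+u)-h(u)\ge\kappa s$ for
$u<T-s$. Define
\[
 \rho:=\begin{cases}\zeta_0,&\zeta_0\le s,\\
 s+(\tau'\wedge\zeta_1),&\zeta_0>s,\end{cases}
\]
where $\zeta_1$ and the clock in $\tau'$ run from time $s$. Since
$\Pbb(\zeta_1>u)=p(s+u)/(p(s)p(u))$ for $u<T-s$, we have $\rho\sim\mu$. For
$t\ge s$, put
\[
 G(u):=\E\big[e^{Z_{t+u}-Z_t}\1_{\{s+\tau'>t+u\}}\,\big|\,\cF_t\big].
\]
Then $0\le G\le1$ and $\int_0^\infty G(u)\,du\le J$. Therefore
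\[
 D_t(\rho)\le\int_0^\infty e^{-\kappa su}G(u)\,du
 \le\int_0^Je^{-\kappa su}\,du<J,
\]
uniformly in $t\ge s$. This proves \eqref{eq:slack}. \qed

\end{document}
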